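\documentclass[onecolumn,amsmath,amssymb,aps,prb]{revtex4-2}

\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mV}{\mathcal{V}}

\begin{document}

\title{Random matchgate circuits reach the exponential ramp\\ and relative-error designs at nearly diffusive depth}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
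Non-interacting fermions with Dyson statistics have a spectral form factor (SFF) that grows exponentially in time. Ikeda, Vidmar and Flynn conjectured that deep brickwork circuits of random matchgates reproduce this form factor. The average that defines the SFF can be carried by exponentially rare samples, so a useful depth estimate requires multiplicative rather than additive control of the circuit ensemble. We prove such an estimate for one-dimensional brickwork circuits of independent Haar-random two-site Gaussian gates, with or without particle number conservation. On an even number $L$ of sites, depth $O(L^2[\log^6(Lk)+\log(1/\varepsilon)])$ gives a $k$-design for the Gaussian unitaries with relative error $\varepsilon$. The same depth with $k=t$ reproduces the SFFs of the single-particle circular unitary, orthogonal and symplectic ensembles at integer time $t$, within a factor $1\pm\varepsilon$. The entire exponential ramp is thus present at depth $O(L^2\log^6L)$. This is optimal up to logarithms for the unitary ensemble, where convergence at $t=1$ already requires depth much larger than $L^2$. The main step is a logarithmic Sobolev inequality with diffusive scaling for nearest-neighbor rotations perturbed by weak Brownian noise, with a constant that is only polylogarithmic in the noise strength.
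\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

Random matrix ensembles describe the universal features of chaotic quantum dynamics, while quantum simulators are built from local gates. To compare the two, one needs to know how many local gates it takes before a random matrix prediction applies. The answer depends on the observable, and it is hardest to obtain for observables that are sensitive to rare samples.

The spectral form factor (SFF) is such an observable. For an ensemble of evolution operators $\mU$ it is defined by~\cite{Berry}
\begin{equation}
\mK(t)=\E\,\big|\tr\,\mU^t\big|^2 .
\end{equation}
Solvable models of interacting chaotic systems have a linear ramp~\cite{BKP,CDC}. Free fermions with a chaotic single-particle spectrum have an exponential one~\cite{WJS,LVG}. Ikeda, Vidmar and Flynn~\cite{IVF,FVI} computed this ramp exactly when the single-particle evolution is drawn from the circular orthogonal, unitary or symplectic ensemble (COE, CUE and CSE, with Dyson index $\beta=1,2,4$). We denote these form factors by $\mK_\beta(t)$, and $L$ always denotes the number of fermionic modes. For the CUE and integer $t\ge1$,
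\begin{equation}\label{eq:exact}
\mK_2(t)=(M+1)^t\left(\frac{M+2}{M+1}\right)^{L-Mt},\qquad M=\lfloor L/t\rfloor .
\end{equation}
Reference~\cite{IVF} also proposed to realize the three ensembles with brickwork circuits of $d$ layers of random number-conserving matchgates on a ring of qubits. It conjectured convergence as $d\to\infty$ and tested this numerically on ten qubits. We write $\mK^{(d)}_\beta(t)$ for the form factors of these circuits, whose definition is recalled in Sec.~\ref{ssec:sff}.

At fixed $L$, convergence follows from the classical theory of random walks on compact groups~\cite{KawadaIto}. The substance of the question is how $d$ must grow with $L$. To see the difficulty, take $\beta=2$ and $t\ge L$. The eigenvalues of the $t$th power of a CUE matrix are then independent and uniform~\cite{Rains}. Hence $|\tr\,\mU^t|^2$ is typically $e^{O(\sqrt L)}$, although its mean is $2^L$. Altering the ensemble on a set of exponentially small probability can therefore change the SFF by an exponentially large factor.

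Most convergence results for such circuits are additive. The single-particle dynamics is a local version of Kac's walk. For the all-to-all walk, Oliveira~\cite{Oliveira} proved rapid convergence in Wasserstein distance, and recent work has done so in total variation~\cite{PillaiSmith,Liu,Jiang}. For the brickwork geometry, Shou \textit{et al.}~\cite{Shou} obtained Wasserstein distance $\varepsilon$ at depth $O(L^3\log^2L\,\log(L/\varepsilon))$. The standard route to multiplicative errors goes through the spectral gap and costs the logarithm of a dimension~\cite{BHH}. Here the gap is of order $L^{-2}$, and this route gives depth $L^3$ for moments of fixed order and $L^4$ for moments of order $L$. In the other direction, Lami~\cite{Lami} proved that convergence of the collision probability of brickwork matchgate circuits requires depth $\Omega(L^2/\log^2L)$, and gave evidence that $L^2$ is the correct scale. Shallower circuits exist if the gates are specially designed~\cite{Russell,Braccia,West}. Our subject is the homogeneous circuit of independent Haar gates.

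In this work, we prove multiplicative convergence at depth $L^2$, up to logarithms, for all moments of polynomial order. Let $\bG_L$ be $\mathrm U(L)$ for number-conserving gates and $\mathrm{SO}(2L)$ for general matchgates. Let $U_d\in\bG_L$ be the single-particle matrix of the depth-$d$ circuit, and let $\int$ denote the Haar average. We write $\mV_k$ for the span of the matrix elements of all irreducible representations of $\bG_L$ whose highest weight has entries in $[-k,k]$. This space contains every polynomial of degree $k$ in the entries of the \textit{many-body} unitary and degree $k$ in their complex conjugates.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $L\ge4$ be even, $k\ge1$ and $0<\varepsilon<1$. Take the brickwork circuit of independent Haar gates for either group, with open or periodic boundaries. If
\begin{equation}\label{eq:depth}
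d\ge CL^2\left[\log^6(Lk)+\log(1/\varepsilon)\right],
\end{equation}
then
\begin{equation}\label{eq:main}
\Big|\E F(U_d)-\int F\Big|\le\varepsilon\int|F|\qquad\text{for all }F\in\mV_k .
\end{equation}
\end{theorem}

For $F\ge0$ this is a bound on the relative error, however small the Haar average may be. Its main consequence is the following quantitative form of the conjecture of Ref.~\cite{IVF}.

\begin{theorem}\label{thm:sff}
Let $L\ge4$ be even, let $t\ge1$ be an integer and let $0<\varepsilon<1$. If $d\ge C'L^2[\log^6(Lt)+\log(1/\varepsilon)]$, where $C'$ is an absolute constant, then
\begin{equation}\label{eq:sffupper}
(1-\varepsilon)\,\mK_\beta(t)\le\mK^{(d)}_\beta(t)\le(1+\varepsilon)\,\mK_\beta(t)\qquad(\beta=1,2,4).
\end{equation}
Conversely, $\mK_2(1)=L+1$, while for every $d\ge1$
\begin{equation}\label{eq:sfflower}
\mK^{(d)}_2(1)\ge\max\left\{L+1+(L-1)\cos^{2d}\frac{2\pi}L,\ \ 2^{L/(4\sqrt d)}\right\}.
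\end{equation}
\end{theorem}

The smallest depth at which the circuit reproduces the whole curve~\eqref{eq:exact} for $1\le t\le L$, to a fixed small relative error, is therefore $L^{2+o(1)}$.

The proof rests on a logarithmic Sobolev inequality (LSI), stated as Theorem~\ref{thm:lsi}. Diffusive LSIs are classical for lattice gases~\cite{LuYau}, as is their use for uniform mixing bounds~\cite{DSC}. The continuous-time version of our circuit satisfies no LSI, because its Dirichlet form is bounded and the entropy is not. We add a Brownian noise that is too weak to affect $\mV_k$, and show that the LSI constant depends only polylogarithmically on its strength.

Section~\ref{sec:overview} defines the ensembles, collects the standard inequalities that we use and bounds the spectral gap. Section~\ref{sec:lsi} proves the LSI, and Sec.~\ref{sec:relative} derives Theorem~\ref{thm:main} from it. Section~\ref{sec:applications} treats form factors, designs and lower bounds. Open questions are discussed in Sec.~\ref{sec:conclusion}.

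\section{Overview of the circuit ensembles}\label{sec:overview}

This section sets up a formalism that covers both gate sets. Throughout the paper, $C$ and $c$ are positive absolute constants that may change from line to line.

\subsection{Random walks on the single-particle group}

Consider a chain of $n\ge2$ sites. For $\bG_n=\mathrm U(n)$ each site carries $\nu=1$ complex coordinate. For $\bG_n=\mathrm{SO}(2n)$ it carries $\nu=2$ real (Majorana) coordinates. Given a matrix $Y$ and sites or sets of sites $a,b$, we write $Y_{ab}$ for the corresponding block and $Y_{a\cdot}$ for the corresponding rows. The symbols $\|\cdot\|$ and $\|\cdot\|_\op$ denote the Hilbert--Schmidt and operator norms.

For an interval $J$ of sites, $\bK_J\cong\bG_{|J|}$ is the subgroup that acts only on $J$. For a bond $B_j=\{j,j+1\}$ we abbreviate $\bK_j=\bK_{B_j}$. A gate on $B_j$ is a Haar-random element of $\bK_j$. One layer of the circuit applies independent gates to all odd bonds and then to all even bonds. The even bond $\{L,1\}$ is included for periodic boundaries and omitted for open ones. The product of $d$ independent layers is $U_d$.

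For a closed subgroup $\bK$, define the orthogonal projection
\begin{equation}
P_\bK f(U)=\int_\bK f(gU)\,dg
\end{equation}
on $L^2(\bG_n)$, and put $P_j=P_{\bK_j}$. Then
\begin{equation}\label{eq:transfer}
\E F(U_d)=(T^dF)(1),\qquad T=\prod_{j\text{ odd}}P_j\prod_{j\text{ even}}P_j .
\end{equation}
We will compare $T$ with the open-chain Hamiltonian
\begin{equation}
H=\sum_{j=1}^{n-1}(1-P_j).
\end{equation}

The many-body unitary of $U\in\bG_L$ is denoted by $\Gamma(U)$. It is the representation on the exterior algebra for $\mathrm U(L)$, and the spin representation (defined up to sign) for $\mathrm{SO}(2L)$. On an open chain, the Jordan--Wigner transformation identifies our gates with nearest-neighbor matchgates~\cite{JozsaMiyake}. In both cases $\Gamma^{\otimes k}\otimes\bar\Gamma^{\otimes k}$ is a representation of $\bG_L$ whose weights have entries in $[-k,k]$, so its matrix elements lie in $\mV_k$. The Weyl dimension formula bounds the dimension of each irreducible representation in $\mV_k$ by a factor $2k+1$ per positive root. Hence
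\begin{equation}\label{eq:dim}
\dim\mV_k\le(2k+1)^{\dim\bG_L}\le(2k+1)^{2L^2}.
\end{equation}

\subsection{Review of heat flow and entropy inequalities}\label{ssec:review}

The Lie algebra $\fg$ of $\bG_n$ consists of anti-Hermitian or real antisymmetric matrices, with inner product $\langle A,A'\rangle=\tr A^\dagger A'$. For a smooth real function $f$, the gradient $\nabla f(U)\in\fg$ is defined by $\langle A,\nabla f(U)\rangle=\partial_xf(e^{xA}U)|_{x=0}$. Differentiating under the integral gives
\begin{equation}\label{eq:gradP}
\nabla P_\bK f(U)=\int_\bK g^\dagger\,\nabla f(gU)\,g\;dg .
\end{equation}
If $f=P_\bK f$, then $\nabla f(gU)=g\nabla f(U)g^\dagger$ for $g\in\bK$, and $\nabla f$ is orthogonal to the Lie algebra of $\bK$.

The associated Laplacian $\Delta$ commutes with left and right translations, and hence with $H$, $T$ and every $P_\bK$. On a representation whose highest weight has largest absolute entry $r$, the Casimir formula gives
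\begin{equation}\label{eq:casimir}
r^2/2\le-\Delta\le3r^2n^2 .
\end{equation}
Together with Eq.~\eqref{eq:dim}, this bounds the heat kernel $p_s$ for $0<s\le1/4$:
\begin{equation}\label{eq:heat}
\sup p_s=\tr\,e^{s\Delta}\le\sum_{r\ge0}(2r+1)^{2n^2}e^{-sr^2/2}\le\exp\left[Cn^2\log(n/s)\right].
\end{equation}

For $f\ge0$ we define
\begin{equation}
\Ent f=\int f\log\frac f{\int f},\qquad \Ent_\bK f=\int f\log\frac f{P_\bK f},\qquad \mI(f)=\int f\,\|\nabla\log f\|^2 .
\end{equation}
The quantity $\Ent_\bK f$ is the average over $U$ of the entropy of the function $g\mapsto f(gU)$ on $\bK$. We use the following standard facts, in which $\phi$ is any smooth real function.

\textit{(F1) Heat flow}~\cite{BGL}. Let $f=\phi^2$ and $f_s=e^{s\Delta}f$. Then
\begin{equation}\label{eq:debruijn}
-\partial_s\Ent f_s=\mI(f_s),\qquad-\partial_s\Ent_\bK f_s=\int f_s\,\|\nabla\log f_s-\nabla\log P_\bK f_s\|^2 .
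\end{equation}
The heat flow averages right translations and $\mI$ is convex. Therefore $\mI(f_s)$ is nonincreasing in $s$ and at most $4\int\|\nabla\phi\|^2$.

\textit{(F2) Product groups}~\cite{BGL}. If $\bK=\prod_J\bK_J$ with disjoint intervals $J$, then $\Ent_\bK f\le\sum_J\Ent_{\bK_J}f$.

\textit{(F3) Haar measure.} On $\bG_n$ one has $\Ent\phi^2\le(C/n)\int\|\nabla\phi\|^2$ (Ref.~\cite{Meckes}, Theorem 5.16). Suppose that all intervals in (F2) have length at least $\ell\ge2$, so that the same inequality holds on $\bK$ with constant $C/\ell$. By the Otto--Villani theorem~\cite{OttoVillani}, any probability measure $h\,dg$ on $\bK$ then has a coupling $(g_1,g_2)$ with Haar measure such that $\E\|g_1-g_2\|^2\le(C/\ell)\Ent h$.

\textit{(F4) Rothaus' lemma} (Ref.~\cite{BGL}, Lemma 5.1.4). One has $\Ent\phi^2\le\Ent(\phi-\int\phi)^2+2\Var\phi$.

\textit{(F5) Hypercontractivity}~\cite{Gross,DeuschelStroock}. Let $Q_\tau$ be a symmetric Markov semigroup with Dirichlet form $\mD$. If $\Ent\phi^2\le A\,\mD(\phi)$ for all $\phi$, then $\|Q_\tau\|_{2\to q}\le1$ whenever $q-1\le e^{4\tau/A}$.

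\subsection{Spectral gap}

The next estimate is a dual form of Oliveira's coupling~\cite{Oliveira}, with the cosine weights that Wilson used for card shuffling~\cite{Wilson}. The relevance of two meeting walkers to these circuits was noted in Ref.~\cite{Shou}.

\begin{lemma}\label{lem:gap}
On $\bG_n$, one has $\Var\phi\le n^2\langle\phi,H\phi\rangle$.
\end{lemma}

\begin{proof}
For a nonincreasing vector $v$, consider the nonnegative quadratic form
\begin{equation}
\mathcal W_v(\phi)=\sum_{a<b}(v_a-v_b)\int\|(\nabla\phi)_{ab}\|^2 .
\end{equation}
Let $v^{(j)}$ be obtained by replacing $v_j$ and $v_{j+1}$ with their mean. The $(j,j+1)$ block of $\nabla P_j\phi$ vanishes. For $Z\in\fg$, $a\in B_j$ and $b\notin B_j$, the average of $\|(g^\dagger Zg)_{ab}\|^2$ over $\bK_j$ is $\frac12(\|Z_{jb}\|^2+\|Z_{j+1,b}\|^2)$. Jensen's inequality in Eq.~\eqref{eq:gradP} therefore gives $\mathcal W_v(P_j\phi)\le\mathcal W_{v^{(j)}}(\phi)$.

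Take $v_a=\cos[\pi(a-\frac12)/n]$, for which $\sum_j(v^{(j)}-v)=-[1-\cos(\pi/n)]v$. The operator $H$ preserves the spaces $\mV_k$, whose union is dense, so it suffices to consider a smooth eigenfunction $H\phi=\lambda\phi$ with mean zero. By convexity,
\begin{equation}
\Big(1-\frac\lambda{n-1}\Big)^2\mathcal W_v(\phi)=\mathcal W_v\Big(\frac1{n-1}\sum_jP_j\phi\Big)\le\Big(1-\frac{1-\cos(\pi/n)}{n-1}\Big)\mathcal W_v(\phi).
\end{equation}
If $\mathcal W_v(\phi)>0$, this implies $\lambda\ge\sin^2(\pi/2n)\ge n^{-2}$. Otherwise $\phi$ is annihilated by all off-diagonal blocks of $\fg$, which generate $\mathfrak{su}(n)$ or $\mathfrak{so}(2n)$. Then $\phi$ depends only on $\det U$, so $P_j\phi=0$ for every $j$ and $\lambda=n-1$.
\end{proof}

\section{Logarithmic Sobolev inequality}\label{sec:lsi}

In this section we prove the central estimate. Fix a noise strength $0<\eta\le1/4$, put $m=\log(1/\eta)$, and define on $\bG_n$
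\begin{equation}
\mD_n(\phi)=\langle\phi,H\phi\rangle+\eta\int\|\nabla\phi\|^2 .
\end{equation}

\begin{theorem}\label{thm:lsi}
For every $L\ge2$, $0<\eta\le1/4$ and smooth real $\phi$ on $\bG_L$,
\begin{equation}\label{eq:lsi}
\Ent\phi^2\le CL^2\log^2L\,\log^3(1/\eta)\;\mD_L(\phi).
\end{equation}
\end{theorem}

The proof has four steps. The entropy of $f=\phi^2$ is the integral of $\mI(f_s)$ along the heat flow, so we study the random matrix $\nabla\log f_s$. Section~\ref{ssec:score} shows that a multiple of this matrix is essentially bounded in operator norm, and that its law is almost invariant under local rotations. Section~\ref{ssec:local} uses the invariance on all length scales to show that neighboring rows are almost orthogonal and of almost equal length. Section~\ref{ssec:parts} then bounds the whole matrix by its entries near the diagonal. Finally, Sec.~\ref{ssec:closing} obtains a bound for the optimal LSI constant in terms of its own square root.

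\subsection{The score matrix}\label{ssec:score}

Until Sec.~\ref{ssec:closing}, fix $n\ge2$, a probability density $f=\phi^2$ on $\bG_n$ and a time $s>0$. Let $U$ have density $f_s$. We call $\bK=\prod_J\bK_J$ a \textit{block subgroup of scale} $\ell\ge2$ if the intervals $J$ are disjoint and $\ell\le|J|<2\ell$. In particular, each $\bK_j$ has scale 2. The failure of $\bK$-invariance is measured by
\begin{equation}\label{eq:cost}
\kappa_\bK=\Ent_\bK f_s+s\,\E\|\nabla\log f_s(U)-\nabla\log P_\bK f_s(U)\|^2,\qquad\kappa=\sum_{j=1}^{n-1}\kappa_{\bK_j}.
\end{equation}

Let $\xi$ be a standard Gaussian vector in $\fg$. Choose an absolute constant $R\ge1$ such that $\E\|\xi\|_\op\le R\sqrt n$. Let $\mB\subset\fg$ be the unit ball of the operator norm, and let $\chi$ be the nearest-point projection onto $\mB$. The map $\chi$ is 1-Lipschitz and commutes with conjugation. We define
\begin{equation}\label{eq:XY}
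X=\sqrt{\frac s{2R^2n}}\;\nabla\log f_s(U),\qquad Y=\chi(X).
\end{equation}

\begin{lemma}\label{lem:score}
The truncation error satisfies $\E\|X-Y\|^2\le2e^{-n/2}$.
\end{lemma}

\begin{proof}
We use Bismut's formula~\cite{Bismut}, which takes a simple form here. Let $w_r$ be a standard Brownian motion in $\fg$, and let $V_r$ solve the Stratonovich equation $dV_r=\sqrt2\,dw_r\circ V_r$ with $V_0=1$. For fixed $U$ we have $f_s(U)=\E_wf(V_sU)$. The process $V_re^{xrA/s}$ solves the same equation with the bounded drift $xVAV^\dagger dr/(\sqrt2s)$ added to $dw_r$. Applying Girsanov's theorem and differentiating at $x=0$ gives
\begin{equation}
\sqrt{2s}\,\nabla f_s(U)=\E_w[f(V_sU)\,\xi],\qquad\xi=\frac1{\sqrt s}\int_0^sV_r^\dagger\,dw_r\,V_r ,
\end{equation}
with an It\^o integral. Conjugation is orthogonal on $\fg$, so $\xi$ is a standard Gaussian vector. For convex $\Psi$, Jensen's inequality gives
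\begin{equation}
f_s(U)\,\Psi\big(\sqrt{2s}\,\nabla\log f_s(U)\big)\le\E_w[f(V_sU)\Psi(\xi)].
\end{equation}
The Haar integral of the right side is $\E\Psi(\xi)$. Let $\Psi(\xi)$ be the squared distance from $\xi/(2R\sqrt n)$ to $\mB$. The matrices have size at most $2n$, so $\Psi(\xi)\le(\|\xi\|_\op-2R\sqrt n)_+^2$. The Gaussian concentration bound $\mathbb P(\|\xi\|_\op>R\sqrt n+x)\le e^{-x^2/2}$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:coupling}
Let $\bK$ be a block subgroup of scale $\ell$. There are random elements $g\in\bK$ and $Y'\in\mB$, coupled to $Y$, such that the law of $gY'g^\dagger$ is invariant under conjugation by $\bK$ and
\begin{equation}\label{eq:coupling}
\E\|Y-Y'\|^2\le\frac{\kappa_\bK}n,\qquad\E\|g-1\|^2\le\frac{C\kappa_\bK}\ell,\qquad\E\|Y-gY'g^\dagger\|^2\le\frac{C\kappa_\bK}\ell .
\end{equation}
\end{lemma}

\begin{proof}
Define functions $X^\bK$ and $Y^\bK$ by Eq.~\eqref{eq:XY} with $P_\bK f_s$ in place of $f_s$, and put $Y'=Y^\bK(U)$. By Eq.~\eqref{eq:cost},
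\begin{equation}\label{eq:XK}
\E\|Y-Y'\|^2\le\E\|X-X^\bK(U)\|^2\le\kappa_\bK/n .
\end{equation}
To construct $g$, draw $V$ with density $P_\bK f_s$. Given $V$, use (F3) to couple $g_1$, with density $f_s(g_1V)/P_\bK f_s(V)$ on $\bK$, to a Haar element $g_2$. Put $U=g_1V$ and $g=g_2g_1^{-1}$. Then $U$ has density $f_s$, $gU$ has density $P_\bK f_s$, and $\E\|g-1\|^2\le(C/\ell)\Ent_\bK f_s$.

The function $Y^\bK$ is $\bK$-covariant, so $gY'g^\dagger=Y^\bK(gU)$ has an invariant law. The last bound follows from $\|gY'g^\dagger-Y'\|\le2\|g-1\|$ and $\ell\le n$.
\end{proof}

\subsection{Local equilibrium}\label{ssec:local}

Let $\Pi_j$ project onto the coordinates of the sites $b>j+1$. For $A,Z\in\fg$, define the $2\nu\times2\nu$ matrices
\begin{equation}
G_j(A,Z)=(A\,\Pi_jZ^\dagger)_{B_jB_j},\qquad G_j(Z)=G_j(Z,Z).
\end{equation}
Thus $G_j(Z)$ is the Gram matrix of the rows in $B_j$, restricted to the columns on their right. Conjugating the arguments by $h\in\bK_j$ conjugates $G_j$ by $h$. We write $G_j^0$ for the traceless part of $G_j$, and first bound it under exact invariance.

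\begin{lemma}\label{lem:gram}
Let $\bK$ be a block subgroup of scale $\ell$, and let $\mC$ be a set of disjoint bonds, each contained in an interval of $\bK$. For $A\in\fg$ and $Z\in\mB$,
\begin{equation}
\int_\bK\sum_{j\in\mC}\|G_j^0(gAg^\dagger,gZg^\dagger)\|^2\,dg\le\frac C\ell\,\|A\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $A'=gAg^\dagger$ and $Z'=gZg^\dagger$ with $g$ Haar in $\bK$. Fix a bond $B_j\subset J$. In this proof $p,q,r$ label single coordinates, and $p\ne q$ are two coordinates of $B_j$. The quadratic form $M\mapsto\int_{\bK_j}|(hMh^\dagger)_{pq}|^2dh$ vanishes exactly on multiples of the identity. It therefore dominates $c\|M^0\|^2$, and invariance under $\bK_j$ gives
\begin{equation}\label{eq:oneentry}
\E\|G_j^0(A',Z')\|^2\le C\,\E|(A'\Pi_jZ'^\dagger)_{pq}|^2 .
\end{equation}

For a coordinate $r\ne p$ of $J$, conjugate $A'$ and $Z'$ by a rotation through $\pi/2$ in the $(q,r)$ plane, or by the identity if $r=q$. This preserves their joint law. Since $(\Pi_j)_{qq}=0$, the entry in Eq.~\eqref{eq:oneentry} becomes $\pm z_r$, where
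\begin{equation}
z_r=(A'\Pi_jZ'^\dagger)_{pr}+(\Pi_j)_{rr}\left(A'_{pq}\overline{Z'_{rq}}-A'_{pr}\overline{Z'_{rr}}\right).
\end{equation}
As a vector indexed by $r$, each of the three terms has norm at most $\|A'_{p\cdot}\|$, because $\|Z'\|_\op\le1$. Averaging over the $\nu|J|-1$ values of $r$, we find
\begin{equation}
\E|(A'\Pi_jZ'^\dagger)_{pq}|^2\le\frac{9\,\E\|A'_{p\cdot}\|^2}{\nu|J|-1}=\frac{9\,\|A_{J\cdot}\|^2}{\nu|J|\,(\nu|J|-1)} .
\end{equation}
Now sum over the at most $|J|/2$ bonds in $J$, and then over $J$.
\end{proof}

To apply this to the almost invariant matrix $Y$, we pass through a hierarchy of scales. Let $\mC$ be the set of all odd bonds or of all even bonds of the open chain, and discard it if it is empty. Its bonds tile an interval $I$. For each $\ell_i=2^{i+1}\le|I|$, where $i=0,\dots,i_*$, cut $I$ from the left into intervals of length $\ell_i$ and merge any remainder into the last one. These partitions are nested, and they define block subgroups
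\begin{equation}
\bK^{(0)}\subset\bK^{(1)}\subset\dots\subset\bK^{(i_*)}
\end{equation}
of scales $\ell_i$. Let $\mF$ be the collection of these groups for both choices of $\mC$. It has at most $2\log_2n$ members. We write $\ell_\bK$ for the scale of $\bK\in\mF$, and set
\begin{equation}
y=\frac1n\,\E\|Y\|^2 .
\end{equation}

\begin{lemma}\label{lem:local}
One has
\begin{equation}\label{eq:local}
\Big(\sum_{j=1}^{n-1}\E\|G_j^0(Y)\|^2\Big)^{1/2}\le C\sqrt y+C\sum_{\bK\in\mF}\frac{\sqrt{\kappa_\bK}}{\ell_\bK}.
\end{equation}
\end{lemma}

\begin{proof}
It suffices to treat one class $\mC$. For $Z\in\mB$, let
\begin{equation}
\Theta_i(Z)=\Big(\int_{\bK^{(i)}}\sum_{j\in\mC}\|G_j^0(gZg^\dagger)\|^2\,dg\Big)^{1/2}.
\end{equation}
For $j\in\mC$ the group $\bK^{(0)}$ commutes with $\Pi_j$ and preserves $B_j$. Hence $\Theta_0(Z)^2=\sum_{j\in\mC}\|G_j^0(Z)\|^2$. At the other end, $\ell_{i_*}\ge cn$, so Lemma~\ref{lem:gram} gives $\E\Theta_{i_*}(Y)^2\le Cy$.

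We next compare consecutive scales. The identity
\begin{equation}
G_j(Z)-G_j(Z')=G_j(Z-Z',Z)+G_j(Z-Z',Z')^\dagger
\end{equation}
and Lemma~\ref{lem:gram} show that $\Theta_i$ is $C\ell_i^{-1/2}$-Lipschitz on $\mB$. Apply Lemma~\ref{lem:coupling} to $\bK=\bK^{(i+1)}$ and put $\tilde Y=gY'g^\dagger$. The law of $\tilde Y$ is invariant under both $\bK^{(i)}$ and $\bK^{(i+1)}$, so $\E\Theta_i(\tilde Y)^2=\E\Theta_{i+1}(\tilde Y)^2$. The triangle inequality and the last bound in Eq.~\eqref{eq:coupling} give
\begin{equation}
\big(\E\Theta_i(Y)^2\big)^{1/2}\le\big(\E\Theta_{i+1}(Y)^2\big)^{1/2}+\frac C{\sqrt{\ell_i}}\sqrt{\frac{\kappa_\bK}{\ell_{i+1}}}.
\end{equation}
Summing over $i$ proves the claim.
\end{proof}

\subsection{Summation by parts}\label{ssec:parts}

We can now bound the Fisher information at a single time $s$.

\begin{lemma}\label{lem:fisher}
One has
\begin{equation}\label{eq:fisher}
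s\,\mI(f_s)\le Cn^2\Big(\kappa+\sum_{\bK\in\mF}\frac{\sqrt{\kappa\,\kappa_\bK}}{\ell_\bK}\Big)+C .
\end{equation}
\end{lemma}

\begin{proof}
Let $\sigma=\mathrm{diag}(1_\nu,-1_\nu)$, so that $\tr[\sigma G_j(Y)]=\sum_{b>j+1}(\|Y_{jb}\|^2-\|Y_{j+1,b}\|^2)$. Summation by parts in each column gives the exact identity
\begin{equation}
\sum_{a<b}\|Y_{ab}\|^2=\sum_{j=1}^{n-1}j\left(\|Y_{j,j+1}\|^2+\tr[\sigma G_j(Y)]\right).
\end{equation}
Adding the diagonal blocks and averaging, we obtain
\begin{equation}\label{eq:parts}
y\le C\sum_j\E\|Y_{B_jB_j}\|^2+2\sum_j\big|\E\,\tr[\sigma G_j(Y)]\big| .
\end{equation}

The $B_jB_j$ block of $X^{\bK_j}$ vanishes. By Eq.~\eqref{eq:XK} and Lemma~\ref{lem:score}, the first sum is therefore at most
\begin{equation}\label{eq:band}
2\sum_j\E\|X_{B_jB_j}\|^2+4\,\E\|X-Y\|^2\le\frac{2\kappa}n+8e^{-n/2}.
\end{equation}

For the second sum, apply Lemma~\ref{lem:coupling} to $\bK_j$. The matrix $G_j(gY'g^\dagger)=gG_j(Y')g^\dagger$ has an invariant law, so its mean is a multiple of the identity. Since $\sigma$ is traceless,
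\begin{equation}
\E\,\tr[\sigma G_j(Y)]=\E\,\tr\big[(\sigma-g^\dagger\sigma g)\,G_j^0(Y)\big]+\E\,\tr\big[g^\dagger\sigma g\,\big(G_j(Y)-G_j(Y')\big)\big].
\end{equation}
In absolute value, the first trace is at most $2\|g-1\|\,\|G_j^0(Y)\|$. The second is at most $2\|Y_{B_j\cdot}\|\,\|Y-Y'\|+\|Y-Y'\|^2$. We also have $\sum_j\E\|Y_{B_j\cdot}\|^2\le2ny$. The Cauchy--Schwarz inequality and the first two bounds in Eq.~\eqref{eq:coupling} now give
\begin{equation}\label{eq:current}
\sum_j\big|\E\,\tr[\sigma G_j(Y)]\big|\le C\sqrt\kappa\,\Big(\sum_j\E\|G_j^0(Y)\|^2\Big)^{1/2}+C\sqrt{\kappa y}+\frac\kappa n .
\end{equation}

Insert Eqs.~\eqref{eq:local}, \eqref{eq:band} and~\eqref{eq:current} into Eq.~\eqref{eq:parts}, and absorb the term $C\sqrt{\kappa y}\le y/2+C^2\kappa/2$ on the left. The result is
\begin{equation}
y\le C\Big(\kappa+\sum_{\bK\in\mF}\frac{\sqrt{\kappa\,\kappa_\bK}}{\ell_\bK}+e^{-n/2}\Big).
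\end{equation}
Finally, $s\,\mI(f_s)=2R^2n\,\E\|X\|^2\le Cn^2y+C$ by Lemma~\ref{lem:score}.
\end{proof}

\subsection{Self-consistent bound on the constant}\label{ssec:closing}

\begin{proof}[Proof of Theorem~\ref{thm:lsi}]
Let $\alpha$ be the smallest number such that
\begin{equation}\label{eq:alpha}
\Ent\phi^2\le\alpha\,n^2\,\mD_n(\phi)
\end{equation}
for all $2\le n\le L$ and all smooth real $\phi$ on $\bG_n$. It is finite, since (F3) gives $\alpha\le C/\eta$.

We first treat a single bond. If $n=2$ and $f=\phi^2$ has integral one, then (F1) and Eq.~\eqref{eq:heat} give
\begin{equation}
\Ent f\le4\eta\int\|\nabla\phi\|^2+\Ent f_\eta\le4\eta\int\|\nabla\phi\|^2+Cm .
\end{equation}
On $\bG_2$ we have $\langle\phi,H\phi\rangle=\Var\phi$. By homogeneity and (F4), $\Ent\phi^2\le Cm\,\mD_2(\phi)$ for all $\phi$.

Now let $2\le n\le L$, and let $f=\phi^2$ be a probability density on $\bG_n$. The gradient of $g\mapsto\phi(gU)$ on $\bK_J$ is the $JJ$ block of $\nabla\phi$. Applying the two-site bound to these functions and averaging over $U$ gives
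\begin{equation}\label{eq:bonds}
\sum_j\Ent_{\bK_j}f\le Cm\,\mD_n(\phi).
\end{equation}
In the same way, Eq.~\eqref{eq:alpha} and (F2) give
\begin{equation}\label{eq:blocks}
\Ent_\bK f\le4\alpha\,\ell_\bK^2\,\mD_n(\phi)\qquad(\bK\in\mF).
\end{equation}
By Eq.~\eqref{eq:debruijn}, the cost at time $s$ is $\kappa_\bK(s)=(1-s\partial_s)\Ent_\bK f_s$, and $\Ent_\bK f_s$ is nonincreasing. For every block subgroup it follows that
\begin{equation}\label{eq:costint}
\int_\eta^1\kappa_\bK(s)\,\frac{ds}s\le(m+1)\Ent_\bK f .
\end{equation}

By (F3) and the monotonicity of $\mI(f_s)$, we have $\Ent f_1\le C\,\mI(f_1)\le C\int_\eta^1\mI(f_s)\,ds$. Hence (F1) gives
\begin{equation}
\Ent f\le4\eta\int\|\nabla\phi\|^2+C\int_\eta^1s\,\mI(f_s)\,\frac{ds}s .
\end{equation}
Insert Lemma~\ref{lem:fisher}, apply the Cauchy--Schwarz inequality in $ds/s$, and use Eqs.~\eqref{eq:bonds}--\eqref{eq:costint}. The factors $\ell_\bK$ cancel, and each $\bK\in\mF$ contributes at most $Cn^2m^{3/2}\sqrt\alpha\,\mD_n(\phi)$. After removing the normalization of $\phi$, we find
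\begin{equation}
\Ent\phi^2\le Cn^2\left(m^2+m^{3/2}\sqrt\alpha\,\log L\right)\mD_n(\phi)+Cm\int\phi^2 .
\end{equation}
Apply this to $\phi-\int\phi$. By (F4) and Lemma~\ref{lem:gap}, the last term can then be replaced by $Cmn^2\mD_n(\phi)$. Since $n$ and $\phi$ were arbitrary, the definition of $\alpha$ implies
\begin{equation}
\alpha\le C\left(m^2+m^{3/2}\sqrt\alpha\,\log L\right).
\end{equation}
As $\alpha$ is finite, $\alpha\le Cm^3\log^2L$.
\end{proof}

\section{Convergence in relative error}\label{sec:relative}

We now derive Theorem~\ref{thm:main}. The LSI bounds the number of low-lying eigenvalues of $H$, and this count carries over to the brickwork transfer matrix $T$.

\subsection{Counting slow modes}

Choose $\eta=(Lk)^{-5}$, and let $Q_\tau=e^{\tau(\eta\Delta-H)}$. This is a symmetric Markov semigroup with Dirichlet form $\mD_L$. By Theorem~\ref{thm:lsi}, it satisfies (F5) with $A=CL^2\log^5(Lk)$.

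Since $Q_1=e^{-H}e^{\eta\Delta}$, Eq.~\eqref{eq:heat} gives $\|Q_1\|_{1\to\infty}\le e^q$ with $q=CL^2\log(Lk)\ge2$. Interpolation with $\|Q_1\|_{\infty\to\infty}=1$ yields $\|Q_1\|_{q\to\infty}\le e$. For $\tau=(A/4)\log q$, hypercontractivity then gives $\|Q_{1+\tau}\|_{2\to\infty}\le e$. This norm bounds the Hilbert--Schmidt norm, so
\begin{equation}
\tr\,Q_{\tau_0}\le e^2,\qquad\tau_0=2+2\tau\le CL^2\log^6(Lk).
\end{equation}
The noise has a negligible effect on $\mV_k$. Indeed, Eq.~\eqref{eq:casimir} shows that $-\tau_0\eta\Delta\le3\tau_0\eta k^2L^2\le C$ on that space. Let $\lambda_i$ be the eigenvalues of $H$, with multiplicity, on the mean-zero subspace $\mV_k^0\subset\mV_k$. We have shown, using also Lemma~\ref{lem:gap}, that
\begin{equation}\label{eq:count}
\sum_ie^{-\tau_0\lambda_i}\le C,\qquad\lambda_i\ge L^{-2}.
\end{equation}

\subsection{The brickwork transfer matrix}

We use the detectability lemma in the form proved by Anshu, Arad and Vidick~\cite{AAV}. Suppose that each projection in a finite family $\{P_j\}$ commutes with all but $z$ of the others, and let $T$ be their product in any order. Then, for every vector $\psi$,
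\begin{equation}
\|T\psi\|^2+z^{-2}\sum_j\langle T\psi,(1-P_j)T\psi\rangle\le\|\psi\|^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In our case $z=2$. For periodic boundaries we drop the nonnegative term of the bond $\{L,1\}$. Thus $(1+H/4)^{1/2}T$ is a contraction, or equivalently
\begin{equation}\label{eq:DL}
TT^\dagger\le(1+H/4)^{-1}.
\end{equation}
The ordered singular values of $T$ on $\mV_k^0$ are therefore at most $(1+\lambda_i/4)^{-1/2}\le e^{-\min(\lambda_i,1)/10}$. Let $\|\cdot\|_{\rm tr}$ denote the trace norm. For $d\ge10\tau_0$, H\"older's inequality for Schatten norms and Eqs.~\eqref{eq:dim} and~\eqref{eq:count} give
\begin{equation}\label{eq:tracenorm}
\big\|T^d|_{\mV_k^0}\big\|_{\rm tr}\le\sum_ie^{-d\min(\lambda_i,1)/10}\le Ce^{-(d/10-\tau_0)/L^2}+(2k+1)^{2L^2}e^{-d/10}.
\end{equation}
This is at most $\varepsilon$ under the condition~\eqref{eq:depth}.

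Let $S$ equal $T^d$ on $\mV_k^0$ and zero on its orthogonal complement. The operator $S$ commutes with right translations, and so do $|S|$ and $|S^\dagger|$. The integral kernels of the latter two are therefore constant on the diagonal, where they equal $\|S\|_{\rm tr}$. The singular value decomposition and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:kernel}
|S(U,V)|\le\big[\,|S^\dagger|(U,U)\;|S|(V,V)\,\big]^{1/2}=\|S\|_{\rm tr}\le\varepsilon .
\end{equation}
For $F\in\mV_k$, Eq.~\eqref{eq:transfer} shows that $\E F(U_d)-\int F=\int S(1,V)F(V)\,dV$. This proves Eq.~\eqref{eq:main}.
\end{proof}

The same argument controls arbitrary events, once the circuit is blurred by an inverse-polynomial amount.

\begin{corollary}\label{cor:pointwise}
In the setting of Theorem~\ref{thm:main}, let $0<s\le1$, and let $V_s$ be an independent group element with density $p_s$. If $d\ge CL^2[\log^6(L/s)+\log(1/\varepsilon)]$, then the density of $V_sU_d$ with respect to Haar measure lies between $1-\varepsilon$ and $1+\varepsilon$ everywhere.
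\end{corollary}

\begin{proof}
By the argument of Eq.~\eqref{eq:kernel}, it suffices to bound the trace norm of $T^de^{s\Delta}$ on mean-zero functions. Take $k=\lceil16L^2/s\rceil$. On $\mV_k^0$, Eq.~\eqref{eq:tracenorm} gives at most $\varepsilon/2$. On $\mV_k^\perp$, the trace of $e^{s\Delta}$ is at most $\sum_{r>k}(2r+1)^{2L^2}e^{-sr^2/2}\le1$. There $T^d$ has operator norm at most $e^{-d/(10L^2)}\le\varepsilon/2$, by Eq.~\eqref{eq:DL} and Lemma~\ref{lem:gap}.
\end{proof}

\section{Form factors and designs}\label{sec:applications}

\subsection{Single-particle CUE, COE and CSE}\label{ssec:sff}

The CUE circuit $\mU$ of Ref.~\cite{IVF} is the depth-$d$ brickwork on a ring of $L$ qubits. In the sectors with zero, one and two particles, a gate acts as $e^{i\varphi}\oplus u\oplus e^{-i\varphi}\det u$, with $\varphi$ uniform and $u$ Haar in $\mathrm U(2)$. This is a global phase times $\Gamma(e^{-i\varphi}u)$. The COE circuit is $\mU^T\mU$. The CSE circuit is $\Gamma(\Omega)^T\mU^T\Gamma(\Omega)\,\mU$, where $\Omega$ is the direct sum of $L/2$ copies of the $2\times2$ symplectic unit. We discard global phases, which do not affect the SFF.

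\begin{proof}[Proof of Eq.~\eqref{eq:sffupper}]
In the sector with $N$ particles, the Jordan--Wigner transformation multiplies the off-diagonal entries of the gates on $\{L,1\}$ by $(-1)^{N-1}$. This preserves their law. Hence $\mU$ acts on each sector as the exterior power $\Lambda^N(U)$ of a matrix $U$ distributed as the periodic $U_d$. The three circuits act as $\Lambda^N(S_\beta(U))$, where
\begin{equation}
S_2(U)=U,\qquad S_1(U)=U^TU,\qquad S_4(U)=\Omega^TU^T\Omega U .
\end{equation}
Multiplying all single-particle gates of the first odd layer by a common phase preserves the ensemble. It multiplies the trace in sector $N$ by the $N$th power of a phase, so cross terms between sectors average to zero. Therefore
\begin{equation}
\mK^{(d)}_\beta(t)=\E F(U_d),\qquad F(U)=\sum_{N=0}^L\big|\tr\,\Lambda^N\big(S_\beta(U)^t\big)\big|^2 .
\end{equation}
For Haar $U$, the matrix $S_\beta(U)$ belongs to the circular ensemble of index $\beta$, and the same phase argument gives $\mK_\beta(t)=\int F$. Each trace in $F$ is a homogeneous polynomial of degree $t$ or $2t$ in the entries of $\Gamma(U)$. Thus $F\ge0$ and $F\in\mV_{2t}$, and Theorem~\ref{thm:main} applies.
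\end{proof}

\subsection{Designs and output statistics}

Let $\Phi_d$ be the channel that conjugates by $\Gamma(U_d)^{\otimes k}$ and averages over the circuit. Let $\Phi_\infty$ be its Haar counterpart.

\begin{corollary}\label{cor:design}
Under the assumptions of Theorem~\ref{thm:main}, the maps $(1+\varepsilon)\Phi_\infty-\Phi_d$ and $\Phi_d-(1-\varepsilon)\Phi_\infty$ are completely positive. That is, $\Gamma(U_d)$ is a $k$-design for the Gaussian unitaries $\Gamma(\bG_L)$ with relative error $\varepsilon$.
\end{corollary}

\begin{proof}
The expectation value of the Choi matrix in any vector is the average of $|\tr[M\,\Gamma(U)^{\otimes k}]|^2$ for some matrix $M$. This function is nonnegative and lies in $\mV_k$.
\end{proof}

In particular, the $k$th moment of every output probability has relative error at most $\varepsilon$, for any input state. The moments of the fermionic Porter--Thomas law of Ref.~\cite{Lami} are thus attained at depth $O(L^2\log^6L)$, up to any fixed polynomial order. This matches the lower bound proved there for the second moment, up to logarithms. Theorem~\ref{thm:main} for $\mathrm U(L)$ also applies to the linear optical networks of Ref.~\cite{Shou}, because a product of $r$ transition probabilities of $N$ photons lies in $\mV_{rN}$.

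\subsection{Necessity of diffusive depth}

We finish with the lower bounds. The cycle-counting step below parallels the loop estimate of Ref.~\cite{Lami}.

\begin{proof}[Proof of Eq.~\eqref{eq:sfflower}]
The law of $U_d$ is invariant under multiplication by diagonal unitaries. Hence $\mK_2^{(d)}(1)=\sum_x\E|\langle x|\Gamma(U_d)|x\rangle|^2$, where $x$ runs over sets of occupied sites. On diagonal density matrices, an averaged gate exchanges its two sites with probability $1/2$. Let $\varpi$ be the random permutation produced by these exchanges, and let $A_o$ and $A_e$ be the transition matrices of the odd and even layers on the sets $x$. Then
\begin{equation}
\mK_2^{(d)}(1)=\sum_x\mathbb P(\varpi x=x)=\tr(A_oA_eA_o)^d=\E\,2^{\mathrm{cyc}(\varpi)},
\end{equation}
where $\mathrm{cyc}$ counts cycles and we used that $A_o$ is a projection.

Both $A_o$ and $A_e$ are orthogonal projections, so $A_oA_eA_o\ge0$. This matrix has eigenvalue 1 in each of the $L+1$ particle number sectors. Let $\bar a$ be the midpoint of the odd bond that contains $a$. For $1\le N\le L-1$, the nonconstant function $x\mapsto\sum_{a\in x}e^{2\pi i\bar a/L}$ is a further eigenvector, with eigenvalue $\cos^2(2\pi/L)$. This proves the first bound.

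The midpoint of the gate occupied by a tagged particle performs a simple random walk. The mean number of fixed points of $\varpi$ is $L/2$ times the probability that this walk returns after $2d$ steps. It is therefore at least $\frac L2\binom{2d}d4^{-d}\ge L/(4\sqrt d)$. Jensen's inequality proves the second bound.
\end{proof}

Depth of order $L^2$ is also necessary in Theorem~\ref{thm:main} for $k\ge2$, for both groups and both boundary conditions. Take $L\ge8$ and $b=L/2$, and consider
\begin{equation}
F(U)=\frac1\nu\sum_{|a-b|\ge L/4}\|U_{ab}\|^2\in\mV_2 .
\end{equation}
Its Haar average is at least $1/4$. Its circuit average is the probability that a tagged particle started at $b$ ends at distance at least $L/4$. By Kolmogorov's maximal inequality, this is at most $2d/(L/4-1)^2$. Relative error $1/2$ thus requires $d\ge cL^2$.

\section{Discussion and Conclusion}\label{sec:conclusion}

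We have shown that one-dimensional brickwork circuits of Haar-random Gaussian gates match the Haar ensemble of free fermions multiplicatively at depth $O(L^2\log^6L)$, for all moments of polynomial order. The circuits of Ref.~\cite{IVF} therefore display the exact exponential ramps of all three Dyson classes at a depth that exceeds the diffusion time of one particle only by logarithmic factors. The rare samples that dominate the SFF do not need a larger power of $L$ to acquire their correct weight.

On the technical side, the proof combines two properties of the score matrix $\nabla\log f_s$. Smoothing bounds its operator norm, and concentration of measure on blocks then makes its rows nearly orthogonal. The block estimates enter only under a square root, which is why the LSI constant can be bounded self-consistently. This mechanism may be useful for other local dynamics on compact groups.

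Several questions remain open. We do not expect the power $\log^6$ to be optimal. Our depth grows with $\log k$, so Eq.~\eqref{eq:sffupper} is not uniform over all times, and the blurring in Corollary~\ref{cor:pointwise} has not been removed. Non-integer times are not covered. The lower bound on the SFF is proved only for $\beta=2$ and $t=1$, and later parts of the ramp may well appear at smaller depth. It would be interesting to find that depth at $t\sim L$, where the question meets the problem of Anderson localization in band matrices.

\end{document}
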